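# Generalized $f$-Projections with Unbounded Weight and the Existence of Convergent Methods for Hierarchical Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a bounded closed convex subset of a separable, uniformly convex and uniformly smooth Banach space, and let $f$ be a continuous convex function on that space. We ask whether some method based on resolvents always converges to a minimizer of $f$ over the common solutions of a monotone inclusion and a generalized mixed equilibrium problem in $C$. For $\dim C\ge3$ we determine exactly the functions $f$ for which such a method exists, both for strong and for weak convergence. Whenever one exists, the inertial generalized $f$-projection algorithm succeeds with the weight of $f$ tending suitably to infinity. In the other cases every method fails on some problem, even if it is randomized and has access to all derivatives of smooth data. This happens already for a nonzero linear $f$ on a ball of $\mathbb R^3$. For $\dim C\le2$ we give a method that converges for every $f$.

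*Keywords:* Generalized $f$-projection, Inertial algorithm, Maximal monotone operator, Hierarchical minimization, Impossibility theorem

## 1. Introduction

A shrinking projection algorithm [1] projects a point $x_0$ onto a decreasing sequence of convex sets that contain all solutions of a problem. The projection that is used decides which solution is found.

Let $C$ be a closed convex subset of a Banach space $E$, and let $S\subset E\times E^*$ be maximal monotone. Given $\Psi:C\times C\to\mathbb R$, $\Phi:C\to E^*$ and $\varphi:C\to\mathbb R$, put
$$\Gamma(x,y)=\Psi(x,y)+\langle y-x,\Phi x\rangle+\varphi(y)-\varphi(x).$$
The zeros of $S$ that also solve the generalized mixed equilibrium problem form the set
$$\Omega=\{x\in C:\ 0\in Sx\ \text{ and }\ \Gamma(x,y)\ge0\ \text{ for all }y\in C\}.$$

In 2006, Wu and Huang [2] introduced the generalized $f$-projection. In the form used by Li et al. [3], $\Pi_K^{\sigma f}x_0$ is the minimizer over $K$ of $\phi(\cdot,x_0)+2\sigma f$. Here $\phi$ is the Lyapunov functional and $\sigma>0$ is a weight, usually omitted from the notation. In 2022, Umar, Kabir and Haruna [4] considered the following scheme, in which $J_r$ and $T_r$ are the resolvents of $S$ and $\Gamma$:
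$$
\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
u_n=J^{-1}\big(\beta_nJw_n+(1-\beta_n)JJ_{r_n}w_n\big),\\
z_n=T_{r_n}u_n,\\
C_{n+1}=\{z\in C_n:\phi(z,z_n)\le\phi(z,w_n)\},\\
x_{n+1}=\Pi^{\sigma_{n+1}f}_{C_{n+1}}x_0 .
\end{cases}\tag{1}
$$
Their weight is constant, $\sigma_n=\sigma$, and their theorem gives strong convergence to $\Pi_\Omega^{\sigma f}x_0$. This point is a compromise between making $f$ small and staying near $x_0$. For bounded $C$ it tends, as $\sigma\to\infty$, to a solution of the hierarchical problem
$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega. \tag{2}$$
So two successive limits solve (2). Can the weight be sent to infinity during the run, so that one limit suffices? If not, can another method do better?

Problems of type (2) have a large literature. Convergent iterates are known for strongly or uniformly convex $f$; see Combettes [5] and Sabach and Shtern [6]. For merely convex $f$ in finite dimensions, Cabot [7] and Solodov [8] obtained iterates whose distance to the solution set tends to zero. In the results known to us, convergence of the iterates themselves to one of several solutions needs further conditions, which tie the parameters to the growth of the lower-level function [7, 9].

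On the negative side, Bolte and Pauwels [10] constructed smooth convex problems on which several particular algorithms fail to converge. Zhang et al. [11] showed that zero-respecting first-order methods cannot approximate the optimal value of a convex bilevel problem within a prescribed number of steps. Their instance depends on that number, so it does not exclude convergence.

We answer both questions for bounded $C$ and continuous convex $f$ in a separable, uniformly convex and uniformly smooth space. The answer involves two conditions, of rotundity and of Kadec–Klee type:

**(R)** If $f$ is constant on a nondegenerate segment in $C$, then its value there is $\min_Cf$.

**(K)** If $y_n\in C$, $y_n\rightharpoonup y$ and $f(y_n)\to f(y)>\min_Cf$, then $y_n\to y$.

Under (R) and (K), scheme (1) converges strongly to a solution of (2) whenever $\sigma_n\to\infty$. Under (R) alone it converges weakly, for instance with $\sigma_n=n$ (Theorem 3.1). Our main result is the converse (Theorem 3.2): if $\dim C\ge3$, the same conditions are necessary for *any* method based on resolvents or derivatives to converge on all problems. The bound on the dimension is sharp (Theorem 3.3).

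Several ideas come from earlier work. The positive part adapts the nested-set argument of Kimura and Takahashi [12], which rests on results of the kind proved by Tsukada [13]. Waiting for a method to commit itself and then changing the data is a device used by Gold [14] and in the theory of the solvability complexity index [15]. Encoding a list of half-spaces in a solution set is familiar in computable analysis; see Neumann [16]. The additional difficulty here is that an exact evaluation can certify that a point is a solution, after which that point can no longer be removed. This is why dimensions two and three differ.

## 2. Preliminaries

Throughout, $E$ is a separable, uniformly convex and uniformly smooth real Banach space, and $x_0\in E$. The set $C\subset E$ is nonempty, bounded, closed and convex, and $\dim C$ is the dimension of its affine hull. The function $f:E\to\mathbb R$ is convex and continuous. The normalized duality mapping $J$ is a bijection and is uniformly continuous on bounded sets. We write $N_C$ for the normal cone of $C$, and
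$$\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2,\qquad G_\sigma(y)=\phi(y,x_0)+2\sigma f(y).$$
For a nonempty closed convex $K\subset C$, let $p(K)$ be the unique minimizer of $\phi(\cdot,x_0)$ over $\operatorname{argmin}_Kf$.

A *problem* is a quadruple $(S,\Psi,\Phi,\varphi)$ with $\Omega\neq\emptyset$. Here $S$ is maximal monotone with $D(S)\subset C$, $\Phi$ is continuous and monotone, $\varphi$ is convex and lower semicontinuous, and for all $x,y,z\in C$:

- $(L_1)$ $\Psi(x,x)=0$;
- $(L_2)$ $\Psi(x,y)+\Psi(y,x)\le0$;
- $(L_3)$ $\limsup_{\lambda\downarrow0}\Psi(\lambda z+(1-\lambda)x,y)\le\Psi(x,y)$;
- $(L_4)$ $\Psi(x,\cdot)$ is convex and lower semicontinuous.

Then $\Gamma$ also satisfies $(L_1)$–$(L_4)$. For $r>0$, let $J_r=(J+rS)^{-1}J$, and let $T_rx$ be the point $z\in C$ such that
$$\Gamma(z,y)+\tfrac1r\langle y-z,Jz-Jx\rangle\ge0\quad\text{for all }y\in C.$$

**Lemma 2.1** (see [17]). *For bounded sequences in $E$, $\phi(y_n,z_n)\to0$ if and only if $y_n-z_n\to0$.*

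**Lemma 2.2** (see [3]). *If $K$ is nonempty, closed and convex, then $\hat x=\Pi_K^{\sigma f}x_0$ exists and is unique, and $\phi(y,\hat x)\le G_\sigma(y)-G_\sigma(\hat x)$ for all $y\in K$.*

**Lemma 2.3** (see [18, 19]). *Each $R\in\{J_r,T_r\}$ is a single-valued mapping from $E$ into $C$, and $\phi(p,Rx)+\phi(Rx,x)\le\phi(p,x)$ for all $p\in\Omega$ and $x\in E$.*

**Lemma 2.4** (see [20]). *A weakly null sequence whose norms are bounded away from zero has a basic subsequence.*

The next lemma is the standard step in the analysis of (1); compare [4].

**Lemma 2.5.** *Let $\{w_n\}$ be any bounded sequence, and let $\beta_n\in[0,1]$, $\limsup\beta_n<1$ and $\inf r_n>0$. Define $u_n$ and $z_n$ as in (1).*

*(i) $\phi(p,z_n)\le\phi(p,w_n)$ for all $p\in\Omega$.*

*(ii) If $z_n-w_n\to0$ and $w_n\rightharpoonup q$ along a subsequence, then $q\in\Omega$.*

*Proof.* Put $\mu_n=J_{r_n}w_n$ and let $p\in\Omega$. Lemma 2.3 and the convexity of $\|\cdot\|^2$ on $E^*$ give
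$$\phi(p,z_n)+\phi(z_n,u_n)\le\phi(p,u_n)\le\phi(p,w_n)-(1-\beta_n)\phi(\mu_n,w_n).$$
This proves (i).

Along the subsequence in (ii) we have $\phi(p,w_n)-\phi(p,z_n)\to0$. Hence $z_n-u_n\to0$ and $\mu_n-w_n\to0$. Since $(Jw_n-J\mu_n)/r_n\in S\mu_n$ tends to $0$ and $\mu_n\rightharpoonup q$, maximality gives $0\in Sq$.

For $y\in C$ we have $\Gamma(y,z_n)\le r_n^{-1}\langle y-z_n,Jz_n-Ju_n\rangle\to0$, so $\Gamma(y,q)\le0$. With $y_\lambda=\lambda y+(1-\lambda)q$, it follows that $0=\Gamma(y_\lambda,y_\lambda)\le\lambda\Gamma(y_\lambda,y)$. Now $(L_3)$ gives $\Gamma(q,y)\ge0$. $\square$

**Lemma 2.6.** *Let $C_1\supset C_2\supset\cdots$ be nonempty closed convex subsets of $C$, with intersection $K$. Put $m=\min_Kf$. Let $\sigma_n\to\infty$ and $x_n=\Pi_{C_n}^{\sigma_nf}x_0$.*

*(i) $f(x_n)\to m$, and every weak cluster point of $\{x_n\}$ lies in $\operatorname{argmin}_Kf$.*

*(ii) If $\limsup\sigma_n(m-f(x_n))\le0$, then $x_n\to p(K)$.*

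*(iii) Under (R), $x_n\rightharpoonup p(K)$. Under (R) and (K), $x_n\to p(K)$.*

*Proof.* The set $K$ is nonempty by weak compactness. Since $p(K)\in C_n$,
$$\phi(x_n,x_0)\le\phi(p(K),x_0)+2\sigma_n(m-f(x_n)).\tag{3}$$
Thus $\limsup f(x_n)\le m$. All weak cluster points lie in $K$ and $f$ is weakly lower semicontinuous, so (i) follows.

In case (ii), inequality (3) gives $\limsup\phi(x_n,x_0)\le\phi(p(K),x_0)$. Together with (i), this shows that $p(K)$ is the only weak cluster point and that $\|x_n\|\to\|p(K)\|$. Uniform convexity gives strong convergence.

For (iii), if $m=\min_Cf$, then (ii) applies. Otherwise (R) gives $\operatorname{argmin}_Kf=\{p(K)\}$, and both assertions follow from (i). $\square$

Taking $C_n=\Omega$ in (ii) shows that $\Pi_\Omega^{\sigma f}x_0\to p(\Omega)$ as $\sigma\to\infty$, as stated in the introduction.

We now say what a method is. A method may depend on $E$, $C$ and $f$ in any way. Its rules need not be continuous or computable, and its memory is unlimited.

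**Definition 2.7.** At step $n$, a *resolvent method* chooses $x\in E$, $r>0$ and one of $J_r,T_r$, as a function of its earlier answers. It receives the exact value of that resolvent at $x$. It then outputs a point $x_n\in E$, as a function of all answers so far.

Finitely many evaluations per iteration are covered by repeating outputs, so (1) is a resolvent method. For smooth data we allow more information. Let $\mathcal H$ be the class of convex $C^\infty$ functions $h:E\to[0,\infty)$ that have a $1$-Lipschitz gradient and vanish somewhere in $C$. The *jet* of $h$ at $y$ consists of $h(y)$ and all derivatives of $h$ at $y$.

**Definition 2.8.** A *query* is a map $Q:\mathcal H\to E$ such that $Q(\tilde h)=Q(h)$ whenever $\tilde h$ and $h$ have the same jet at $Q(h)$. At step $n$, a *local method* chooses a query $Q_n$ as a function of its earlier answers. It receives the *inspected point* $y_n=Q_n(h)$ and the jet of $h$ there. It then outputs $x_n\in E$, as a function of all answers so far.

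A *randomized* method of either kind is a family of such methods indexed by a probability space. We require that, for each input, the points received and the points output are random variables.

**Remark 2.9.** (i) Constant maps are queries, so $h$ and its derivatives can be evaluated anywhere. For $r>0$ and $\varepsilon\ge0$, the unique solution $y$ of
$$Jx\in Jy+r\big(\nabla h(y)+\varepsilon\,\partial f(y)+N_C(y)\big)$$
also defines a query.

(ii) Each $h\in\mathcal H$ gives a problem with $S=\nabla h+N_C$ and with $\Psi,\Phi,\varphi$ all zero. Here $\Omega=\operatorname{argmin}_Ch$, and $T_r$ does not depend on $h$. By (i), a resolvent method acts on these problems as a local method.

(iii) Suppose that a local method run on $h$ inspects $y_1,\dots,y_n$, and that $\tilde h\in\mathcal H$ has the same jets as $h$ at these points. By induction, the runs on $h$ and $\tilde h$ coincide through step $n$.

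## 3. Convergence Theorem and Its Converse

**Theorem 3.1.** *Let a problem be given. Let $\{\alpha_n\}$ be bounded, $\beta_n\in[0,1]$, $\limsup\beta_n<1$, $\inf r_n>0$ and $0<\sigma_n\to\infty$. Put $C_1=C$ and $x_1=\Pi_C^{\sigma_1f}x_0$, and apply (1) for $n\ge1$.*

*(a) If (R) and (K) hold, then $x_n\to p(\Omega)$.*

*(b) If $\{\sigma_n\}$ is nondecreasing and $\sum1/\sigma_n=\infty$, then $f(x_n)\to\min_\Omega f$. If in addition (R) holds, then $x_n\rightharpoonup p(\Omega)$.*

*Proof.* The inequality defining $C_{n+1}$ is affine in $z$, and $\Omega\subset C_n$ by Lemma 2.5(i). So the scheme is well defined, and Lemma 2.6 applies with $K=\bigcap C_n\supset\Omega$. Note that if $p(K)\in\Omega$, then $p(K)=p(\Omega)$.

Suppose that, along a subsequence,
$$x_{n+1}-x_n\to0,\qquad x_n-x_{n-1}\to0,\qquad x_n\rightharpoonup q.\tag{4}$$
Then $x_{n+1}-w_n\to0$. Since $x_{n+1}\in C_{n+1}$, we get $\phi(x_{n+1},z_n)\le\phi(x_{n+1},w_n)\to0$. Hence $z_n-w_n\to0$, and $q\in\Omega$ by Lemma 2.5(ii).

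(a) By Lemma 2.6(iii), $x_n\to p(K)$. So (4) holds with $q=p(K)$, and $p(K)=p(\Omega)$.

(b) Put $v_n=G_{\sigma_n}(x_n)/\sigma_n$ and $B=\sup_C\phi(\cdot,x_0)$. The sequence $\{v_n\}$ converges by Lemma 2.6(i). Lemma 2.2 gives
$$\frac{\phi(x_{n+1},x_n)}{\sigma_n}\le v_{n+1}-v_n+B\Big(\frac1{\sigma_n}-\frac1{\sigma_{n+1}}\Big).$$
Summing, and using $\sigma_n\ge\sigma_{n-1}$, we obtain
$$\sum_{n\ge2}\frac{\phi(x_{n+1},x_n)+\phi(x_n,x_{n-1})}{\sigma_n}<\infty.$$
Since $\sum1/\sigma_n=\infty$, some subsequence satisfies (4). Its weak limit lies in $\Omega\cap\operatorname{argmin}_Kf$. Therefore $\min_\Omega f=\min_Kf=\lim f(x_n)$. Under (R) the whole sequence converges weakly to $p(K)$, which then lies in $\Omega$ and equals $p(\Omega)$. $\square$

**Theorem 3.2.** *Let $\dim C\ge3$. Suppose that either (R) fails and $\tau$ is the weak topology, or (K) fails and $\tau$ is the norm topology. Then there is no local method, deterministic or randomized, whose outputs, for every $h\in\mathcal H$, almost surely $\tau$-converge to a minimizer of $f$ over $\operatorname{argmin}_Ch$.*

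*Proof.* We shall shrink the set $\operatorname{argmin}_Ch$ repeatedly, moving the minimizers of $f$ each time without changing any answer already given. The parts to be removed are placed where the method never looks.

**Step 1. A family of smooth convex functions.** The dual $E^*$ is separable. Take a dense sequence $(\eta_j,b_j)$ in $B_{E^*}\times[-1,1]$, and put $a_j(y)=\langle y,\eta_j\rangle+b_j$. By strict separation, every nonempty bounded closed convex set $K$ satisfies, for every $N$,
$$K=\{y\in E:\ a_j(y)\le0\text{ for all }j>N\text{ such that }a_j\le0\text{ on }K\}.\tag{5}$$

Choose a convex $C^\infty$ function $\rho:\mathbb R\to\mathbb R$ that is zero on $(-\infty,0]$ and positive on $(0,\infty)$, with $\rho'=1$ on $[1,\infty)$. For $I\subset\mathbb N$ put $h_{I,0}=0$ and
$$h_{I,j}=h_{I,j-1}+\mathbf 1_I(j)\,\varepsilon_j\,\rho\big(a_j-j\,h_{I,j-1}\big).\tag{6}$$
The numbers $\varepsilon_j\in(0,2^{-j}]$ are chosen inductively and independently of $I$. At stage $j$ there are only finitely many functions $h_{I,j-1}$, and each of their derivatives of positive order is bounded on $E$. We can therefore choose $\varepsilon_j$ so that the derivatives of orders $1,\dots,j+1$ of the term added in (6) have norm at most $2^{-j}$ everywhere. The term itself lies between $0$ and $2^{-j}(1+\|y\|)$.

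The function $(s,t)\mapsto s+\varepsilon_j\rho(t-js)$ is convex, and it is nondecreasing in $s$ because $j\varepsilon_j\le1$. Hence each $h_{I,j}$ is convex. The increasing limit $h_I=\lim_jh_{I,j}$ is nonnegative, convex and $C^\infty$, and has a $1$-Lipschitz gradient. It has two further properties.

**(A)** $h_I(y)=0$ if and only if $a_j(y)\le0$ for all $j\in I$. At such a point the whole jet of $h_I$ is zero.

This follows from (6) by induction, since all derivatives of $\rho$ vanish on $(-\infty,0]$.

**(B)** If $h_I(y)>0$, then for all large $N$,
$$N\,h_{I,N}(y)>1+\|y\|.\tag{7}$$
If (7) holds and $I'\cap[1,N]=I\cap[1,N]$, then $h_{I'}=h_I$ near $y$.

Indeed, (7) persists on a neighbourhood of $y$. On that neighbourhood $a_j-jh_{I',j-1}<0$ for all $j>N$, so both functions equal $h_{I,N}$ there.

**Step 2. Uncountably many disjoint sets $H_s$.** We distinguish the two cases of the theorem.

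*Case 1: (R) fails.* Then $f\equiv c>\min_Cf$ on a segment $[x-2d,x+2d]\subset C$ with $d\neq0$. Put
$$d_k=(-1)^kd,\qquad M=\mathbb Rd,\qquad K_\infty=[x-d,x+d].$$
Choose $z\in C$ with $f(z)<c$. By convexity $f\ge c$ on $x+M$, so $z-x\notin M$. Since $\dim C\ge3$, there is $w\in C$ with $w-x\notin M+\mathbb R(z-x)$.

*Case 2: (K) fails.* Then there are $x\in C$ and $d_k\rightharpoonup0$ with
$$\inf_k\|d_k\|>0,\qquad x+2d_k\in C,\qquad f(x+2d_k)\to f(x)=:c>\min_Cf.$$
Put $K_\infty=\{x\}$ and choose $z\in C$ with $f(z)<c$. By Lemma 2.4 we may assume that $\{d_k\}$ is basic. The spaces $M_N=\overline{\operatorname{span}}\{d_k:k\ge N\}$ then have intersection $\{0\}$, so $z-x\notin M_N$ for some $N$. Put $M=M_{N+2}$. The vectors $d_N$ and $d_{N+1}$ are independent modulo $M$. Hence one of the points $w=x+2d_N$ and $w=x+2d_{N+1}$ satisfies $w-x\notin M+\mathbb R(z-x)$. Discard the first $N+1$ terms of $\{d_k\}$.

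In both cases $d_k\in M$ for all $k$, and $z-x$ and $w-x$ are independent modulo $M$. Define
$$v_s=(1-s)(z-x)+s(w-x),\qquad H_s=x+M+(0,\infty)v_s.$$
For all $s$ in some interval $[0,s_0]$ with $s_0>0$, we have $x+v_s\in C$ and $f(x+v_s)<c$. The sets $H_s$ are Borel and pairwise disjoint.

Now fix a local method. For each finite $F\subset\mathbb N$ with $h_F\in\mathcal H$ and each $n$, the $n$th point inspected on $h_F$ lies in $H_s$ with positive probability for at most countably many $s$. There are countably many pairs $(F,n)$. So we can fix $s\in[0,s_0]$ such that, almost surely, none of these points lies in $H_s$.

Let $h_I\in\mathcal H$ be arbitrary. For every $N$, the function $h_{I\cap[1,N]}=h_{I,N}$ also belongs to $\mathcal H$. By (A) and (B), it has the same jets as $h_I$ at any given finite set of points once $N$ is large. Remark 2.9(iii) now shows:

**(C)** Almost surely, no point inspected on any $h_I\in\mathcal H$ lies in $H_s$.

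**Step 3. Nested sets whose minimizers do not settle.** Write $v=v_s$. The directional derivative $f'(x;v)=:-\gamma$ is negative. Since $f$ is continuous, there is $\xi\in\partial f(x)$ with $\langle v,\xi\rangle=-\gamma$. Put $t_k=1/(k+1)!$. We may assume that
$$f(x+2d_k)=c+o(t_k),\qquad\langle d_k,\xi\rangle=o(t_k).$$
In Case 1 both error terms are zero, and in Case 2 we pass to a subsequence of $\{d_k\}$. In both cases $\langle b-x,\xi\rangle=0$ for all $b\in K_\infty$.

Let $q_k=x+d_k+t_kv$. This is the midpoint of $x+2d_k$ and $x+2t_kv$, so $q_k\in C$ and
$$f(q_k)\le c-\gamma t_k+o(t_k),\qquad\langle q_k-x,\xi\rangle=-\gamma t_k+o(t_k).\tag{8}$$
Put $K_k=\overline{\operatorname{conv}}\{q_j:j\ge k\}$. These sets decrease, and $K_\infty\subset K_k\subset C$. Every $y\in K_k$ can be written as
$$y=\sum_{j\ge k}\theta_jq_j+\theta b,\qquad b\in K_\infty,\quad\theta_j,\theta\ge0,\quad\sum_{j\ge k}\theta_j+\theta=1.\tag{9}$$
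To see this, approximate $y$ by finite convex combinations and pass to a subsequence along which the coefficient of each $q_j$ converges, say to $\theta_j$. Put $\theta=1-\sum\theta_j$. For every $\eta\in E^*$,
$$\Big\langle y-\sum_j\theta_jq_j,\eta\Big\rangle\le\theta\limsup_j\langle q_j,\eta\rangle=\theta\max_{b\in K_\infty}\langle b,\eta\rangle,$$
and (9) follows by separation.

If some $\theta_j$ in (9) is positive, then $y\in H_s$. Hence
$$K_k\subset K_\infty\cup H_s.\tag{10}$$

Now let $y$ minimize $f$ over $K_k$. From (8), (9) and $t_{k+1}=o(t_k)$ we obtain
$$c-\gamma t_k+o(t_k)\ge f(y)\ge c+\langle y-x,\xi\rangle\ge c-\gamma\theta_kt_k-o(t_k),$$
with error terms independent of $y$. Thus $\theta_k\ge1-o(1)$. Since $\|y-q_k\|\le(1-\theta_k)\operatorname{diam}C$, the set $\operatorname{argmin}_{K_k}f$ lies in an open ball $B_k$ centred at $q_k$ whose radius tends to zero.

In Case 2 put $U_k=B_k$, and recall that $q_k$ converges to $x$ weakly but not in norm. In Case 1 choose $d^*\in E^*$ with $\langle d,d^*\rangle=1$, and put
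$$U_k=\{y:(-1)^k\langle y-x,d^*\rangle>\tfrac12\}.$$
This set contains $B_k$ for all large $k$; for the other $k$ replace it by $E$. In both cases we have:

**(D)** $U_k$ is $\tau$-open and contains $\operatorname{argmin}_{K_k}f$. No $\tau$-convergent sequence has its $k$th term in $U_k$ for all large $k$.

**Step 4. The diagonal construction.** Suppose that the method has the convergence property in the statement. Put $I_0=\emptyset$ and $n_0=N_0=0$. Given $I_{k-1}$, $n_{k-1}$ and $N_{k-1}$, let
$$I_k=\big(I_{k-1}\cap[1,N_{k-1}]\big)\cup\{j>N_{k-1}:a_j\le0\text{ on }K_k\}.$$
By induction, $a_j\le0$ on $K_k$ for every $j\in I_k$. By (5) and (A), the zero set of $h_{I_k}$ is exactly $K_k$. So $h_{I_k}\in\mathcal H$, and on this input the outputs almost surely $\tau$-converge to a point of $U_k$. Choose $n_k>n_{k-1}$ such that
$$\mathbb P\big(x_{n_k}(h_{I_k})\notin U_k\big)\le2^{-k}.$$

By (C) and (10), almost surely each point inspected on $h_{I_k}$ either lies in $K_\infty$ or is a point where $h_{I_k}>0$. We can therefore choose $N_k>N_{k-1}$ so that the following event $A_k$ has probability at least $1-2^{-k}$: each of the first $n_k$ inspected points lies in $K_\infty$ or satisfies (7) with $I=I_k$ and $N=N_k$.

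Finally, put $I=\bigcup_k(I_k\cap[1,N_k])$. Then $I\cap[1,N_k]=I_k\cap[1,N_k]$ for every $k$. Also $h_I=0$ on $K_\infty$ by (A), so $h_I\in\mathcal H$.

On $A_k$, the functions $h_I$ and $h_{I_k}$ have the same jets at the first $n_k$ points inspected on $h_{I_k}$. This follows from (A) for the points in $K_\infty$ and from (B) for the others. Remark 2.9(iii) gives
$$\mathbb P\big(x_{n_k}(h_I)\notin U_k\big)\le2^{1-k}.$$
By the Borel–Cantelli lemma, almost surely $x_{n_k}(h_I)\in U_k$ for all large $k$. By (D), the outputs on $h_I$ almost surely fail to $\tau$-converge. This is a contradiction. $\square$

In the plane there is no room for the sets $H_s$, and the conclusion changes.

**Theorem 3.3.** *Let $\dim C\le2$. For every continuous convex $f$ there is a deterministic resolvent method whose outputs converge strongly to $p(\Omega)$ for every problem.*

*Proof.* If $\dim C\le1$, then (R) and (K) hold and Theorem 3.1 applies. Let $\dim C=2$. Fix a Euclidean structure on the plane containing $C$, and a dense sequence $\{e_n\}$ in $C$. Put $C_0=C$ and
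$$z_n=T_1J_1e_n,\qquad C_n=\{z\in C_{n-1}:\phi(z,z_n)\le\phi(z,e_n)\}.$$
Lemma 2.5, with $\beta_n=0$ and $r_n=1$, shows that $\Omega\subset C_n$. Applied to constant sequences, it also shows that $z_n=e_n$ if and only if $e_n\in\Omega$.

If $q\in\bigcap C_n$, take a subsequence with $e_n\to q$. Along it $\phi(q,z_n)\le\phi(q,e_n)\to0$, so $q\in\Omega$ by Lemma 2.5(ii). Hence $\bigcap C_n=\Omega$.

With the convention $\min\emptyset=\infty$, define
$$g_n=\min\{f(e_i):i\le n,\ z_i=e_i\}-\min_{C_n}f,\qquad\delta_n=\min\{g_n,\operatorname{area}C_n\}.$$
The method outputs
$$x_n=\Pi_{C_n}^{\sigma_nf}x_0,\qquad\sigma_n=(\delta_n+1/n)^{-1/2}.$$

We first check that $\delta_n\to0$. Put $m=\min_\Omega f$. If $\Omega$ has area zero, then $\operatorname{area}C_n\to0$. Otherwise $\Omega$ has interior points in the plane, so the points $e_i$ that lie in $\Omega$ are dense in $\Omega$. Since $\min_{C_n}f\to m$ by compactness, we then have $g_n\to0$. Thus $\sigma_n\to\infty$, and Lemma 2.6 applies with $K=\Omega$.

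If $\operatorname{argmin}_\Omega f$ is a single point, Lemma 2.6(i) finishes the proof. Otherwise it contains a segment of length $\ell>0$, and by convexity $f\ge m$ on the line $\Lambda$ through that segment. The triangle spanned by the segment and $x_n$ lies in $C_n$, so
$$\operatorname{dist}(x_n,\Lambda)\le\frac{2\operatorname{area}C_n}{\ell}.$$
The function $f$ is Lipschitz on bounded subsets of the plane. Hence $m-f(x_n)\le L\operatorname{area}C_n$ for some $L\ge1$ independent of $n$. Also $m-f(x_n)\le g_n$. Therefore
$$\sigma_n(m-f(x_n))\le L\sigma_n\delta_n\le L\sqrt{\delta_n}\to0,$$
and Lemma 2.6(ii) gives $x_n\to p(\Omega)$. $\square$

Theorems 3.1 and 3.2, together with Remark 2.9(ii), give two characterizations. In both, (1) is initialized as in Theorem 3.1, with any fixed $\alpha_n,\beta_n,r_n$ allowed there. For randomized methods, convergence means almost sure convergence.

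**Corollary 3.4.** *Let $\dim C\ge3$ and $0<\sigma_n\to\infty$. The following are equivalent.*

*(i) Some resolvent method, possibly randomized, converges strongly to a solution of (2) for every problem.*

*(ii) Scheme (1) converges strongly to $p(\Omega)$ for every problem.*

*(iii) Conditions (R) and (K) hold.*

**Corollary 3.5.** *Let $\dim C\ge3$, and let $0<\sigma_n\uparrow\infty$ with $\sum1/\sigma_n=\infty$. The following are equivalent.*

*(i) Some resolvent method, possibly randomized, converges weakly to a solution of (2) for every problem.*

*(ii) Scheme (1) converges weakly to $p(\Omega)$ for every problem.*

*(iii) Condition (R) holds.*

## 4. Application

In this section $E$ is a separable Hilbert space of dimension at least three, $C$ is its closed unit ball, and $P_C$ is the metric projection.

### 4.1. Convex bilevel optimization

Let $E=\mathbb R^d$ with $d\ge3$. Condition (K) is automatic. Condition (R) fails for every nonzero linear $f$, and it holds for a norm exactly when the norm is strictly convex. In particular, no local method converges, for every $h\in\mathcal H$, to a point of least $\ell_1$-norm in $\operatorname{argmin}_Ch$.

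For nonzero linear $f$, consider the explicit and proximal schemes
$$x_{n+1}=P_C\big(x_n-\lambda_n(\nabla h(x_n)+\varepsilon_n\nabla f)\big),\qquad x_{n+1}=\big(\mathrm{Id}+\lambda_n(\nabla h+\varepsilon_n\nabla f+N_C)\big)^{-1}x_n,$$
of the kinds studied in [8] and [7]. They are local methods whenever $\lambda_n$ and $\varepsilon_n$ are chosen from finitely many queries per iteration. So are their inertial, restarted and averaged versions. By Theorem 3.2, no such choice makes the iterates converge to a solution for all $h\in\mathcal H$.

### 4.2. Variational inequalities and fixed points

For $h\in\mathcal H$, the operator $\Phi=\nabla h$ is monotone and Lipschitz, and $T=P_C(\mathrm{Id}-\nabla h)$ is nonexpansive. Both the solution set of the variational inequality for $\Phi$ on $C$ and the fixed point set of $T$ equal $\operatorname{argmin}_Ch$. One query suffices to evaluate $\Phi$ or $T$.

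Suppose that (R) fails. Then no method based on evaluations of a nonexpansive $T:E\to C$ converges, even weakly, to a minimizer of $f$ over the fixed point set for every such $T$. The same holds for Lipschitz monotone variational inequalities on $C$.

### 4.3. Quadratic selection criteria

Let $E$ be infinite-dimensional, and let $f(x)=\|Ax\|^2$ with $A\neq0$ a bounded linear operator. Then $f$ is constant on a segment with direction $d$ exactly when $Ad=0$. There are three cases.

1. If $A$ is bounded below, then (R) and (K) hold, and (1) converges strongly whenever $\sigma_n\to\infty$.
2. If $A$ is injective but not bounded below, then (R) holds. Unit vectors $d_k$ with $Ad_k\to0$ are weakly null, so the points $x+d_k/2$ with $\|x\|=1/2$ violate (K). Scheme (1) with $\sigma_n=n$ converges weakly, but no resolvent method converges strongly to a solution for every problem.
3. If $A$ is not injective, then (R) fails, and no resolvent method converges even weakly to a solution for every problem.

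## 5. Conclusion

With a weight tending to infinity, the algorithm of [4] becomes a method for the hierarchical problem (2). Under the standing assumptions of Section 2 and for $\dim C\ge3$, the choice $\sigma_n=n$ makes it converge on all problems, strongly or weakly, whenever any resolvent method does. The functions $f$ for which this happens are described exactly by (R) and (K) for strong convergence, and by (R) for weak convergence. For all other $f$, a convergence theorem for the iterates of any resolvent or local method must restrict the lower-level problem, and smoothness is not a sufficient restriction. For $\dim C\le2$ no restriction is needed. We have not treated unbounded $C$, and we do not claim that $\sum1/\sigma_n=\infty$ is necessary in Theorem 3.1(b).
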